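# A short proof of double robustness for causally interpretable meta-analysis: one bias inequality and a corrected expansion

Claude

*Autonomous unpublished manuscript*

**Summary.** Dahabreh, Robertson, Petito, Hernán, and Steingrimsson proposed an augmented estimator for transporting a potential outcome mean from several randomized trials to a target population. Their main theorem asserts almost sure consistency when either set of working models is correct, and an asymptotic representation with a product remainder. We derive consistency, the representation, and the weighting formula for the estimand from one elementary inequality. Consistency is proved as originally stated. The representation is false in the generality originally stated: it omits a term due to estimating the target sample fraction, and its remainder bound can fail for unbounded estimated weights. We prove a corrected representation under the original assumptions, recover the original one under two provisos, and show by counterexamples that neither proviso can be deleted.

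## 1. Introduction

Randomized trials are often combined to inform a decision about a population that none of them sampled. Dahabreh et al. (2023) showed how to estimate potential outcome means in such a *target population* when only covariates are recorded there. Their estimator is of the augmented weighting type (Robins et al., 1994), and its large-sample justification is their Theorem 5. Our references to their statements are to the manuscript revised in February 2022.

The usual analysis of these estimators splits the error into a sample average, an empirical process term, and a bias (Kennedy, 2022). The bias is the mean of a product of two errors, one in the outcome regression and one in the weights (Rotnitzky et al., 2021). Zeng et al. (2023) and Ung et al. (2026) analyze closely related transportability estimators. Consistency is often established by a further calculation, in which the limit is found and checked under each specification scenario (e.g., Steingrimsson et al., 2023). Work on balancing weights offers a different view, which we borrow: the bias is the imbalance that the working weights leave in the regression error (Athey et al., 2018; Hirshberg and Wager, 2021; Ben-Michael et al., 2021).

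Here, we bound that imbalance directly by the errors in the participation and treatment probabilities, without comparing the working weights to the true ones. The result is an inequality that holds for arbitrary working models. Evaluated at the limits of the estimators, it gives double robustness. Evaluated at the estimators themselves, it gives the remainder bound. Evaluated at the true probabilities and a zero regression, it gives the weighting formula. We handle the estimated sample fraction by an exact identity, which also reveals the term missing from the original representation. Last, we give two examples in which the original assumptions hold and the original representation fails.

## 2. Data and causal estimand

An observation is $O=(X,S,A,Y)$, with baseline covariates $X$, treatment $A$, and outcome $Y$. The trials are labeled $S=1,\dots,m$ and the target population is labeled $S=0$. Let $R=I(S\ge1)$. Fix a treatment $a$, with potential outcome $Y^a$, and put
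$$T=I(R=0),\qquad D=I(R=1,A=a),\qquad \pi=\Pr[R=0]>0.$$
The causal estimand is $\mathrm E[Y^a\mid R=0]$.

We write $P$ for the law of $O$ and $Pf=\int f\,dP$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken under $P$. A function estimated from the data is held fixed in these operations. Suppressing the argument $X$ and the index $a$, define
$$p=\Pr[R=1\mid X],\qquad e=\Pr[A=a\mid X,R=1],\qquad g=\mathrm E[Y\mid X,R=1,A=a].$$
These definitions say that
$$\mathrm E[T\mid X]=1-p,\qquad \mathrm E[D\mid X]=pe,\qquad \mathrm E[DY\mid X]=peg. \tag{1}$$
The observed data functional of interest is
$$\psi=\mathrm E[g\mid R=0]=\pi^{-1}P\{(1-p)g\}.$$
So that $\psi$ is well defined, we take $pe>0$ almost surely, and $DY$ and $Tg$ integrable.

## 3. Identification

### 3.1 Identifiability conditions

The conditions of Dahabreh et al. (2023) are as follows, for an integrable $Y^a$ and every trial $s=1,\dots,m$.

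*A1. Consistency:* $Y=Y^a$ whenever $A=a$.

*A2. Exchangeability over treatment:* $Y^a\perp\!\!\!\perp A\mid(X,S=s)$.

*A3. Positivity of treatment:* $\Pr[A=a\mid X,S=s]>0$ for almost every $X$ in trial $s$.

*A4. Exchangeability over populations:* $Y^a\perp\!\!\!\perp S\mid X$.

*A5. Positivity of participation:* $\Pr[S=s\mid X]>0$ for almost every $X$ in the target population.

### 3.2 A bias inequality

Let $g',p',e'$ be any measurable functions of $X$, with the working probabilities $p'$ and $e'$ taking values in $(0,1]$. Define
$$w'=\frac{1-p'}{p'e'},\qquad h'=Tg'+Dw'(Y-g'). \tag{2}$$
The next result uses none of the causal conditions.

**Lemma 1 (Bias inequality).** *If $h'$ is integrable, then*
$$|Ph'-\pi\psi|\le P\Big\{\big(|p'-p|+|e'-e|\big)\,(1+w')\,|g'-g|\Big\}. \tag{3}$$

Appendix A contains the proof.

### 3.3 Identification of the potential outcome mean

**Theorem 1 (Identification).** *Under conditions A1 through A5,*
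$$\mathrm E[Y^a\mid R=0]=\psi=\pi^{-1}\mathrm E[DwY],\qquad\text{where } w=\frac{1-p}{pe}.$$

This is Theorem 1 of Dahabreh et al. (2023), and we prove it in Appendix A. Their Theorem 2 follows by treating the pooled trials as a single trial.

## 4. Remarks on the sampling model

Let $\mathbb P_n$ be the empirical measure of the $n$ observations, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The original description of the sampling scheme can be read in two ways, and we cover both.

Under *random sample sizes*, the observations are independent draws from $P$. This is the usual setting for empirical process notation and is our default. The probabilities $\pi_s=\Pr[S=s]>0$ describe the combined data set and need not be population proportions.

Under *fixed sample sizes*, population $s$ contributes the first $n_s$ terms of a sequence of independent draws from $P_s=P(\cdot\mid S=s)$. The sequences are independent of one another, and "Donsker" means Donsker under each $P_s$. For consistency we need only $n_s/n\to\pi_s$. For distributional statements we take $n_s/n=\pi_s+o(n^{-1/2})$, so that centering $\mathbb G_n$ at $P$ introduces no drift.

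## 5. Estimation and inference

### 5.1 The augmented estimator

Let $\widehat g,\widehat p,\widehat e$ be estimators with limits $g^*,p^*,e^*$, where all working probabilities lie in $(0,1]$. Define $(\widehat w,\widehat h)$ and $(w^*,h^*)$ by (2), and put
$$\widehat\pi=\mathbb P_nT,\qquad \widehat\gamma=1/\widehat\pi,\qquad \gamma^*=1/\pi,\qquad \widehat H=\widehat\gamma\,\widehat h,\qquad H^*=\gamma^*h^*.$$
The augmented estimator is $\widehat\psi=\mathbb P_n\widehat H$. The original assumptions are:

(i) $\widehat H$ and $H^*$ belong to a fixed Donsker class $\mathcal F$.

(ii) $\|\widehat H-H^*\|_2\to0$ almost surely.

(iii) $\|H^*\|_2<\infty$.

(iv) Either (a) $\widehat p\to p^*=p$ and $\widehat e\to e^*=e$ almost surely; or (b) $\widehat g\to g^*=g$ and $p^*,e^*\ge\varepsilon$ almost surely, for some $\varepsilon>0$.

We need (i) only for all large $n$, almost surely. From (iv) we use only that $(p^*,e^*)=(p,e)$ or $g^*=g$.

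**Asymptotic properties.** Write
$$r_n=\big(\|\widehat p-p\|_2+\|\widehat e-e\|_2\big)\,\|\widehat g-g\|_2 .$$
Theorem 5 of Dahabreh et al. (2023) asserts that (i) through (iv) imply almost sure consistency and
$$\sqrt n(\widehat\psi-\psi)=\mathbb G_nH^*+\mathit{Rem}+o_P(1),\qquad \mathit{Rem}\le\sqrt n\,O_P(r_n), \tag{4}$$
with $\mathbb G_nH^*$ asymptotically normal. We prove the following.

**Theorem 2 (Double robustness and asymptotic representation).** *Suppose that (i) through (iv) hold, under either sampling model. Then:*

1. *$\widehat\psi\to\psi$ almost surely.*

2. *The pair $(\mathbb G_nH^*,\mathbb G_nT)$ has a centered, possibly degenerate, normal limit, and*
$$\sqrt n(\widehat\psi-\psi)=\mathbb G_nH^*-\gamma^*\psi\,\mathbb G_nT+\mathit{Rem}+o_P(1), \tag{5}$$
*where*
$$|\mathit{Rem}|\le\sqrt n\,\widehat\gamma\,\big(\|\widehat p-p\|_2+\|\widehat e-e\|_2\big)\,\big\|(1+\widehat w)(\widehat g-g)\big\|_2. \tag{6}$$

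3. *If $\|\widehat w\|_\infty=O_P(1)$, then $|\mathit{Rem}|=\sqrt n\,O_P(r_n)$. If the sample sizes are fixed or $\psi=0$, then $\gamma^*\psi\,\mathbb G_nT=o_P(1)$. When both provisos hold, so does (4).*

Appendix B contains the proof. Parts 1 and 2 require no bound on the outcome or on the true or estimated weights. The weight proviso in part 3 holds when $\widehat p$ and $\widehat e$ are bounded away from zero with probability tending to one. In particular, it follows from (iv)(b) when these two estimators converge uniformly.

### 5.2 Inference

Suppose that the sample sizes are random and that the right side of (6) is $o_P(1)$. Then $\sqrt n(\widehat\psi-\psi)$ is asymptotically normal, with mean zero and the variance of $H^*-\gamma^*\psi T$. When all three working models are correct,
$$H^*-\gamma^*\psi T=\pi^{-1}\{T(g-\psi)+Dw(Y-g)\}.$$
This is the efficient influence function derived by Dahabreh et al. (2023), so (5) supports the efficiency claim that they make after their theorem. The same centering appears in Zeng et al. (2023) and Ung et al. (2026).

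The displayed function is uncorrelated with $T$. The variance of $H^*$, which (4) would suggest, is therefore too large by $\psi^2(1-\pi)/\pi$.

## 6. Counterexamples to the original representation

In both examples, the sample sizes are random, $X$ is uniform on $(0,1)$, and $\widehat p=p=1/2$. Every estimator converges to the true function. Whenever $\widehat\pi\ge1/4$, both $\widehat H$ and $H^*$ belong to
$$\mathcal F=\{(cD+c'T)\,I(X\le t):\ |c|,|c'|\le4,\ 0\le t\le1\}.$$
This class is Donsker, by the classical theorem for empirical distribution functions. Almost surely, $\widehat\pi<1/4$ for only finitely many $n$. Resetting $\widehat p=1$ and $\widehat g=0$ on that event, and taking $\widehat H=0$ there, makes (i) hold for every sample and changes no asymptotic statement.

### 6.1 The centering term cannot be deleted

Take $Y\equiv1$, $\widehat g=g=1$, and $\widehat e=e=1/2$. Then $\widehat H=\widehat\gamma T$ and $H^*=2T$. Assumptions (i) through (iv) hold, the weights are bounded, $r_n=0$, and $\widehat\psi=\psi=1$.

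Representation (4) would force $\mathbb G_n(2T)\ge -o_P(1)$. This is impossible, because $\mathbb G_n(2T)$ has a standard normal limit. In (5), the two empirical process terms cancel.

### 6.2 The weights cannot be deleted from the remainder bound

Take $Y\equiv0$, so that $g=\psi=0$ and $H^*=0$. Let $e(x)$ be either $1/2$ or $x$. With $t_n=n^{-1/8}$ and $B_n=I(X\le t_n)$, set
$$\widehat e=B_n/n+(1-B_n)e,\qquad \widehat g=-B_n/n.$$
Then $\widehat w=n$ where $B_n=1$, and
$$\widehat H=\widehat\gamma\,(D-T/n)B_n,\qquad \|\widehat H\|_2\le\widehat\gamma\,t_n^{1/2}\to0\quad\text{almost surely}.$$
Thus (i) through (iii) hold. With $e=1/2$, both alternatives in (iv) hold. With $e(x)=x$, alternative (a) holds and all the estimators converge uniformly.

In either case $r_n\le1/n$, so (4) would give $\sqrt n\,\widehat\psi\le o_P(1)$. But $P(DB_n)\ge t_n^2/4$, and hence
$$\sqrt n\,\widehat\psi=\mathbb G_n\widehat H+\sqrt n\,P\widehat H\ \ge\ O_P(1)+\widehat\gamma\,\big(n^{1/4}/4-n^{-1/2}\big).$$
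The right side tends to $+\infty$ in probability.

## 7. Discussion

The only calculation specific to this estimator is Lemma 1, which takes one conditional expectation. The proof of Theorem 2 needs no influence function, no separate treatment of the two specification scenarios, no expansion of reciprocal probabilities, and no delta method for $\widehat\gamma$. Its two limit statements about Donsker classes are asymptotic equicontinuity, which expresses the tightness in the definition, and a strong law, which we prove in Appendix C.

The gain is one of economy. Lemma 1 is a bound on the known mixed bias identity (Rotnitzky et al., 2021), written in the imbalance form, and the treatment of the empirical process term is standard. Our comparison is with the arguments cited in Section 1; we have not examined the web appendix that contains the original proof.

We have not proved (4) from (i) through (iv) alone, and Section 6 shows that no such proof exists. The corrections leave the estimator and its double robustness for consistency intact. They also preserve its efficiency when all models are correct, the estimated weights are bounded, and $r_n=o_P(n^{-1/2})$.

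## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Let $b=1-p-pe\,w'$. By (1),
$$\mathrm E[h'\mid X]=(1-p)g'+pe\,w'(g-g')=(1-p)g+b\,(g'-g).$$
(For unbounded $g'$ or $w'$, compute on each set $\{|g'|+w'\le k\}$.) Hence $Ph'-\pi\psi=P\{b\,(g'-g)\}$. Because $p'e'w'=1-p'$,
$$b=(p'-p)+w'(p'e'-pe).$$
For numbers in $[0,1]$ we have $|p'e'-pe|\le|p'-p|+|e'-e|$, and (3) follows. ∎

**Proof of Theorem 1.** The covariate set $\{pe=0\}$ is null in every trial by A3, and therefore null in the target population by A5.

Let $\mu=\mathrm E[Y^a\mid X]$. Condition A4 gives $\mathrm E[Y^a\mid X,S]=\mu$, and A2 then gives $\mathrm E[Y^a\mid X,S,A]=\mu$ on $\{R=1\}$. Using A1,
$$\mathrm E[DY\mid X]=pe\,\mu,\qquad \mathrm E[TY^a\mid X]=(1-p)\mu.$$
The first equation shows that $g=\mu$, and the second that $\mathrm E[Y^a\mid R=0]=\psi$. The same equations for $|Y^a|$ give $\mathrm E[Dw|Y|]=\mathrm E[T|Y^a|]<\infty$. Lemma 1 with $(g',p',e')=(0,p,e)$ now yields $\mathrm E[DwY]=\pi\psi$. ∎

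## Appendix B. Proof of Theorem 2

We first take the sample sizes to be random. A Donsker class $\mathcal F$ has the following two properties.

(D1) For every sequence $\delta_n\downarrow0$, the supremum of $|\mathbb G_n(f-f')|$ over $f,f'\in\mathcal F$ with $\|f-f'\|_2\le\delta_n$ tends to zero in outer probability.

(D2) $\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\to0$ almost surely.

Property (D1) is asymptotic equicontinuity (van der Vaart and Wellner, 1996, Section 2.1.2). Property (D2) is also standard and is proved in Appendix C. With (i) and (ii), they give
$$(\mathbb P_n-P)\widehat H\to0\ \text{ almost surely},\qquad \mathbb G_n\widehat H=\mathbb G_nH^*+o_P(1). \tag{7}$$
Almost surely $\widehat\gamma\to\gamma^*$. By (ii) and (iii), $h^*$ is integrable, and almost surely so is $\widehat h$ for all large $n$.

*Part 1.* Apply Lemma 1 to $(g^*,p^*,e^*)$. By (iv), the integrand on the right of (3) vanishes, so $PH^*=\psi$. Then (7) and (ii) give
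$$|\widehat\psi-\psi|\le|(\mathbb P_n-P)\widehat H|+\|\widehat H-H^*\|_2\to0\quad\text{almost surely}.$$

*Part 2.* Define $\mathit{Rem}=\sqrt n\,\widehat\gamma\,(P\widehat h-\pi\psi)$. Lemma 1 applied to $(\widehat g,\widehat p,\widehat e)$, followed by the Cauchy–Schwarz inequality, gives (6).

Since $\widehat\gamma\,\mathbb P_nT=1$, we have $\widehat\psi-\psi=\mathbb P_n(\widehat H-\widehat\gamma\psi T)$. Substituting $\mathbb P_n=P+n^{-1/2}\mathbb G_n$ gives the exact identity
$$\sqrt n(\widehat\psi-\psi)=\mathbb G_n\widehat H-\widehat\gamma\psi\,\mathbb G_nT+\mathit{Rem}.$$
By (iii), the central limit theorem applies to $(\mathbb G_nH^*,\mathbb G_nT)$. Now (7) and $\widehat\gamma\to\gamma^*$ give (5).

*Part 3.* The right side of (6) is at most $\sqrt n\,\widehat\gamma\,(1+\|\widehat w\|_\infty)\,r_n$. The centering term is zero if $\psi=0$. With fixed sample sizes it tends to zero, because $\mathbb G_nT=\sqrt n(n_0/n-\pi)$.

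*Fixed sample sizes.* The sampling model entered only through $\widehat\pi\to\pi$, display (7), and the central limit theorem. Let $\mathbb P_{n,s}$ be the empirical measure of sample $s$. Then
$$(\mathbb P_n-P)f=\sum_{s=0}^m\frac{n_s}{n}(\mathbb P_{n,s}-P_s)f+\sum_{s=0}^m\Big(\frac{n_s}{n}-\pi_s\Big)P_sf.$$
We have $|P_sf|\le\|f\|_{L_2(P_s)}\le\pi_s^{-1/2}\|f\|_2$, so (ii) and (iii) hold under each $P_s$. For $f=\widehat H$ or $f=H^*$, the second sum is therefore almost surely $O(\max_s|n_s/n-\pi_s|)$, which is negligible under the conditions of Section 4. Applying (D1), (D2), and the central limit theorem to each of the independent samples in the first sum gives (7) and the normal limit. ∎

## Appendix C. The strong law for a Donsker class

For completeness, we derive (D2) from the definition. The argument combines Ottaviani's first-passage argument with a blocking device familiar from probability in Banach spaces (see Ledoux and Talagrand, 1991).

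Let $Z_{k,l}$ be the least measurable majorant of
$$\sup_{f\in\mathcal F}\Big|\sum_{k<i\le l}\{f(O_i)-Pf\}\Big|,$$
and put $Z_l=Z_{0,l}$. On the canonical product space, $Z_{k,l}$ is a function of $O_{k+1},\dots,O_l$, the same function for all blocks of that length. The triangle inequalities among $Z_k$, $Z_{k,l}$, and $Z_l$ hold almost surely (van der Vaart and Wellner, 1996, Section 1.2). Weak convergence of $\mathbb G_n$ provides a constant $M$ such that $\Pr[Z_l>M\sqrt{l/2}]\le1/3$ for all large $l$.

Fix a large $N$, and let $\tau$ be the first $k$ with $Z_k>2M\sqrt N$. For $k\le N$, the event $\{Z_{k,2N}\le M\sqrt N\}$ has probability at least $2/3$ and is independent of $\{\tau=k\}$. Together these two events force $Z_{2N}>M\sqrt N$. Summing over $k$ gives $\frac23\Pr[\tau\le N]\le\frac13$. Thus, with probability at least $1/2$,
$$Z_{k,l}\le Z_k+Z_l\le4M\sqrt N\qquad\text{for all }k\le l\le N.$$

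Take $N=j^22^j$ and divide the observations into $j^2$ consecutive blocks of length $2^j$. The blocks are independent, so
$$u_j=\Pr\Big[\max_{k\le2^j}Z_k>4Mj2^{j/2}\Big]$$
satisfies $(1-u_j)^{j^2}\ge1/2$ for all large $j$. Hence $u_j\le(\log2)/j^2$. The Borel–Cantelli lemma gives $Z_n=O(\sqrt n\log n)$ almost surely, which implies (D2). ∎

## References

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* **80**, 597–623.

Ben-Michael, E., Feller, A., Hirshberg, D. A., and Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hernán, M. A., and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis: transporting inferences from multiple randomized trials to a target population. *Biometrics* **79**, 1057–1072. arXiv:1908.09230.

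Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* **49**, 3206–3227.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* **108**, 231–238.

Steingrimsson, J. A., et al. (2023). Sensitivity analysis for studies transporting prediction models. arXiv:2306.08084.

Ung, L., Wang, G., Haneuse, S., Hernandez-Diaz, S., Hernán, M. A., and Dahabreh, I. J. (2026). Constructing external comparator groups via transportability in mean or in effect measure. arXiv:2604.19977.

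van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Zeng, Z., Kennedy, E. H., Bodnar, L. M., and Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.
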